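# Range of validity of the efficiency bound for forecasting a partially observed Ornstein–Uhlenbeck process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Onzon (2013) derived an asymptotic efficiency bound for prediction in LAN families and showed that it is attained for a bivariate Ornstein–Uhlenbeck process with symmetric drift. We determine the dimensions in which this bound gives the minimax risk when only one coordinate is observed. The process is stationary and $k$-variate, with identity diffusion matrix and an unknown symmetric positive definite drift matrix. Its first coordinate is observed on $[0,T]$ and forecast at a fixed horizon $h$. The supremum of the efficiency bound is $(2k-1)h^2/T$. For $k=k_T\ge2$, the minimax quadratic risk is equivalent to this value if and only if $k/\log T\to\infty$ and $\limsup k/\log^2T\le1/(4\pi^2)$. Whenever $k/\log T\to\infty$, it is equivalent to $(h^2/T)\min\{2k,\log^2T/(2\pi^2)\}$. For $2\le k=o(\log T)$ we prove a lower bound that exceeds the efficiency bound by an unbounded factor, of order $\log\log T$ in the bivariate case.

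## 1. Introduction

### 1.1 Background

In statistical prediction the target is a conditional expectation $r$, which depends both on the data and on an unknown parameter $\theta$. Bosq and Onzon (2012) and Onzon (2013) built an efficiency theory for this problem around the quantity
$$\nu_*(\theta)=\mathrm E_\theta\big[(\nabla_\theta r)'I(\theta)^{-1}\nabla_\theta r\big],\tag{1.1}$$
where $I(\theta)$ is the Fisher information per unit of time. For locally asymptotically normal (LAN) families, Onzon (2013) shows that $\nu_*(\theta)/T$ is an asymptotic lower bound for regular estimators of the regression function. He transfers it to prediction under mixing and moment conditions, and proves that it is attained for a fully observed bivariate Ornstein–Uhlenbeck process with symmetric drift.

In that theory the parameter and its dimension stay fixed as $T\to\infty$. It does not say how large $T$ must be before $\nu_*/T$ becomes a real obstacle, or whether one predictor can reach this level over the whole parameter set. We study both questions in an extension of Onzon's example. The drift remains symmetric, the dimension is arbitrary, and all coordinates but one are hidden.

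Partially observed linear systems have been studied from two sides. For one hidden coordinate in white noise and a compact set of regular parameters, Kutoyants (2023) constructs an asymptotically efficient adaptive filter. In discrete time, Hazan, Singh and Zhang (2017) showed that fixed filter banks predict symmetric systems of any hidden dimension. Rashidinejad, Jiao and Russell (2020) obtained polylogarithmic regret against the Kalman filter with order $\log^2T$ filters, assuming among other things that the closed-loop matrix has real eigenvalues. These dimension-free results leave constants and logarithmic factors unspecified. A comparison with (1.1) requires the exact dependence of the risk on the dimension, which is our subject.

Several of our tools are borrowed.

- Complete monotonicity of the autoregressive kernel is known from the theory of reflection positive processes (Okabe, 1986).
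- Berg and Song (2023) fit nonnegative mixtures of exponentials to the autocovariances of reversible chains. Working with the tangent cone at the true parameter is the usual route to adaptation in such problems (Bellec, 2018).
- Our poles follow the tapered exponential clustering of rational approximation theory (Trefethen, Nakatsukasa and Weideman, 2021).
- Averaging over shifted windows is a variant of a device of Han, Jana and Wu (2021).
- One of our priors is the spike prior of sparse estimation (Donoho, Johnstone, Hoch and Stern, 1992).

An iterated logarithm also appears in the minimax prediction of two-state Markov chains (Falahatgar, Orlitsky, Pichapati and Suresh, 2016).

### 1.2 Notations

Let $H^2$ be the space of Laplace transforms $\phi(s)=\int_0^\infty e^{-st}\check\phi(t)\,dt$ of real kernels $\check\phi\in L^2(\mathbb R_+)$. We write
$$\|\phi\|^2=\int_0^\infty\check\phi^2=\frac1{2\pi}\int_{\mathbb R}|\phi(i\omega)|^2d\omega,\qquad\|\phi\|_\infty=\sup_\omega|\phi(i\omega)|.$$
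Given a two-sided Brownian motion $B$ and an interval $J$, put
$$x_t(\phi)=\int_{-\infty}^t\check\phi(t-v)\,dB_v,\qquad\|\phi\|_J^2=\frac1{|J|}\int_Jx_t(\phi)^2dt.$$
The *leverage function* of a finite-dimensional subspace with orthonormal basis $(\chi_j)$ is $K(\omega)=\sum_j|\chi_j(i\omega)|^2$. It is the maximum of $|\phi(i\omega)|^2/\|\phi\|^2$ over complex combinations $\phi$ of the $\chi_j$. The Frobenius norm is $\|\cdot\|_F$. Constants may change from line to line.

### 1.3 Model and problem

Let $\mathcal Q_k$ be the set of symmetric positive definite $k\times k$ matrices. For $Q\in\mathcal Q_k$, let $(X_t,\,t\in\mathbb R)$ be the stationary solution of
$$dX_t=-QX_t\,dt+dW_t,$$
where $W$ is a standard $k$-variate Wiener process. Let $Y$ be the first coordinate of $X$. We observe $Y_{(T)}=(Y_t,\,0\le t\le T)$ and forecast $Y_{T+h}$, with $h>0$ fixed.

The quadratic error of prediction of a predictor $p=p(Y_{(T)})$, and the minimax risk, are
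$$R_T(p,Q)=\mathrm E_Q\big(p-\mathrm E_Q(Y_{T+h}\mid Y_{(T)})\big)^2,\qquad\mathcal R_T(k)=\inf_p\sup_{Q\in\mathcal Q_k}R_T(p,Q).$$
Adding independent coordinates shows that $\mathcal R_T(k)$ is nondecreasing in $k$. The dimension may depend on $T$, and limits are taken along any sequence $T\to\infty$.

Let $r_t=\mathrm E_Q(Y_{t+h}\mid Y_v,\,v\le t)$. By Pythagoras' theorem,
$$R_T(p,Q)=\mathrm E_Q(p-r_T)^2-\mathrm E_Q\big(r_T-\mathrm E_Q(r_T\mid Y_{(T)})\big)^2.\tag{1.2}$$

### 1.4 Summary of the results

In Section 2 we evaluate (1.1) for this model and find $\sup_\theta\nu_*(\theta)=(2k-1)h^2$.

In Section 3 we construct, for each $\epsilon>0$, a mixture of exponential smoothers that does not use $k$. For large $T$, uniformly in $k$ and $Q$, it satisfies
$$TR_T(p_T,Q)\le(1+\epsilon)h^2\min\Big\{2k,\frac{\log^2T}{2\pi^2}\Big\}+O(\log T).$$

In Section 4 we prove lower bounds valid for all predictors. They match this upper bound when $k/\log T\to\infty$. When $2\le k=o(\log T)$ they give
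$$T\mathcal R_T(k)\ge(2-o(1))\,h^2(k-1)\log\frac{\log T}k.$$

In Section 5 we conclude that, for $k\ge2$,
$$\mathcal R_T(k)\sim\frac{\sup_\theta\nu_*(\theta)}T\iff\frac k{\log T}\to\infty\ \text{ and }\ \limsup\frac k{\log^2T}\le\frac1{4\pi^2}.$$
Below this range no predictor reaches the efficiency bound uniformly. Above it, one predictor beats the supremum of the bound at every parameter. We do not determine the exact asymptotics of $\mathcal R_T(k)$ when $k=O(\log T)$.

## 2. The efficiency bound under partial observation

### 2.1 Spaces of rational functions

Let $\alpha_1,\dots,\alpha_N$ be positive numbers, not necessarily distinct, called *nodes*. Put
$$b(s)=\prod_j\frac{s-\alpha_j}{s+\alpha_j},\qquad\mathcal H=\Big\{\frac{P(s)}{\prod_j(s+\alpha_j)}:\deg P<N\Big\}.$$
We recall classical facts (Walsh, 1969). The orthogonal complement of $\mathcal H$ is $bH^2$, and $|b|=1$ on the imaginary axis. The Takenaka–Malmquist functions
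$$\phi_j(s)=\frac{\sqrt{2\alpha_j}}{s+\alpha_j}\prod_{l<j}\frac{s-\alpha_l}{s+\alpha_l}\tag{2.1}$$
form an orthonormal basis of $\mathcal H$. Since $|\phi_j(i\omega)|^2=2\alpha_j/(\omega^2+\alpha_j^2)$, we have
$$\langle\check\phi_j(\cdot+v),\check\phi_j\rangle=e^{-\alpha_jv},\qquad v\ge0.\tag{2.2}$$
Complex nodes with positive real part may also be used. Such a node $\alpha$ adds $2\operatorname{Re}\alpha/|i\omega+\alpha|^2$ to the leverage function.

Because $b(-\lambda)b(\lambda)=1$, the component of $1/(s+\lambda)$ orthogonal to $\mathcal H$ is
$$b(\lambda)\,b(s)/(s+\lambda),\qquad\lambda>0.\tag{2.3}$$

Put $L(x)=\log\coth(|x|/2)$, so that $|b(\lambda)|=\exp\{-\sum_jL(\log\lambda-\log\alpha_j)\}$.

**Lemma 2.1.** *Let $1/8\le a\le1$ and $y_j=\pi\sqrt{j/a}$ for $j\ge1$. There is an absolute constant $C$ such that, for $y\ge0$ and $i\ge1$,*
$$\sum_{j:\,y_j\le y+\log(2+y)}L(y-y_j)\ge ay-C\log(2+y),\qquad\sum_{j\ne i}L(y_i-y_j)\le ay_i+C\log(2+y_i).$$

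*Proof.* Put $\rho=1/(2+y)$. The counting function of the $y_j$ differs from $av^2/\pi^2$ by at most $1$, and $L(y-v)$ is monotone on each side of $y$. Integration by parts gives
$$\sum_{|y_j-y|>\rho}L(y-y_j)=\int_{v\ge0,\ |v-y|>\rho}L(y-v)\frac{2av}{\pi^2}\,dv+O(L(\rho))=ay+O(\log(2+y)).$$
Here we used that $L$ is even, has integral $\pi^2/2$, decays exponentially and has a logarithmic singularity at $0$.

The terms with $y_j>y+\log(2+y)$ sum to $O(1)$. As $L\ge0$, the first inequality follows. For the second, $y_{j+1}-y_j\asymp1/(2+y_j)$. Hence only $O(1)$ terms were omitted, each of size $O(\log(2+y_i))$. ∎

**Lemma 2.2.** *Let $(\chi_j)$ be a finite orthonormal family with leverage function $K$, and let $\mathbf x_t=(x_t(\chi_j))_j$. Then*
$$\mathrm E\Big\|\frac1{|J|}\int_J\mathbf x_t\mathbf x_t'\,dt-\mathrm{Id}\Big\|_F^2\le\frac1{\pi|J|}\int K^2.$$

*Proof.* Let $C(t)$ be the matrix covariance function of $\mathbf x$. By Wick's formula the left side is at most $|J|^{-1}\int\big((\operatorname{tr}C)^2+\|C\|_F^2\big)dt$. By Plancherel's theorem each of the two integrals equals $(2\pi)^{-1}\int K^2$. ∎

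### 2.2 Innovations and forecasts

Diagonalizing $Q$ shows that $Y$ has spectral density $f/(2\pi)$, where
$$f(\omega)=\sum_{j=1}^n\frac{w_j}{\omega^2+\lambda_j^2},\qquad w_j>0,\quad\sum_jw_j=1.$$
Here the $\lambda_j$ are $n\le k$ distinct eigenvalues of $Q$. Thus $f(\omega)=|c(i\omega)|^2$ with
$$c(s)=\frac{\prod_{j<n}(s+\mu_j)}{\prod_{j\le n}(s+\lambda_j)},\qquad0<\lambda_1<\mu_1<\dots<\mu_{n-1}<\lambda_n.\tag{2.4}$$
Conversely, every such interlacing sequence comes from some $Q\in\mathcal Q_n$. Indeed, partial fractions give positive $w_j$ with sum one, and one takes an orthogonal matrix of eigenvectors with first row $(\sqrt{w_j})$.

We have $Y_t=x_t(c)$, where $B$ is the innovation Brownian motion of $Y$. By interlacing, $\check c$ is a convex combination of the functions $e^{-\lambda_jt}$. So $\check c$ decreases and $e^{-\lambda_nt}\le\check c(t)\le1$.

Let $\mathcal S\phi$ be the function with kernel
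$$t\mapsto\int_0^h\check c(h-v)\,\check\phi(t+v)\,dv.$$
The operator $\mathcal S$ has norm at most $h$ on $H^2$.

**Lemma 2.3.** *Write $1/c=(s+\beta)(1-\gamma(s))$ with $\beta\ge0$. Then*
$$r_t=e^{-\beta h}Y_t+x_t\Big(\frac{\mathcal S\gamma}{1-\gamma}\Big).$$

*Proof.* We have $r_t=x_t(c_h)$, where $\check c_h=\check c(h+\cdot)$. Evaluate the kernels in $c=(s+\beta)^{-1}+c\gamma$ at $h+t$ and split the convolution at $h$. This gives $c_h=e^{-\beta h}(s+\beta)^{-1}+\mathcal S\gamma+c_h\gamma$. Solve for $c_h$. ∎

Let $\psi(s)=sc(s)$, the transfer function from $dB$ to $dY$. From the formula for $f$,
$$|\psi|\le1,\qquad|\psi(i\omega)|\text{ increases and }|\psi(i\omega)|/\omega\text{ decreases for }\omega>0.\tag{2.5}$$
With $\mu_0=0$, interlacing gives $1/\psi=1+\sum_{j=0}^{n-1}\kappa_j/(s+\mu_j)$ with $\kappa_j>0$. Lemma 2.3 with $\beta=0$ then yields
$$r_t=Y_t-x_t(\psi g),\qquad g=\sum_{j=0}^{n-1}\frac{g_j}{s+\mu_j},\qquad g_j=\kappa_j\int_0^h\check c(h-v)e^{-\mu_jv}dv.\tag{2.6}$$
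We have $0<g_j\le h\kappa_j$ and $\sum_jg_j=1-\check c(h)\le1$. At a given frequency, all terms in the expansion of $1/\psi$ lie in one quadrant. Therefore
$$|\psi(i\omega)|\sum_j\frac{g_j}{|i\omega+\mu_j|}\le\sqrt2\,h.\tag{2.7}$$
Also $\|\psi g\|^2\le\mathrm E(Y_h-Y_0)^2\le h$.

### 2.3 Value of the bound

When $n=k$, the identifiable parameter is $\theta=(\lambda_1,\mu_1,\dots,\lambda_k)\in\mathbb R^{2k-1}$. Whittle's formula for the Fisher information is $I_{ij}=\langle l_i,l_j\rangle$, where $l_i=\partial_{\theta_i}\log c=\pm1/(s+\theta_i)$. We apply (1.1) with $r=r_T$, regarded as a functional of the past of $Y$.

**Proposition 2.1.** *We have $(2k-1)h^2e^{-2h\lambda_k}\le\nu_*(\theta)\le(2k-1)h^2$. In particular $\sup_\theta\nu_*(\theta)=(2k-1)h^2$.*

*Proof.* The transfer function from $Y$ to $r$ is $c_h/c$. Differentiating with the path held fixed gives
$$\partial_{\theta_i}r_T=x_T\big((cl_i)_h-c_hl_i\big)=x_T(\mathcal Sl_i).$$
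Hence $\nu_*(\theta)=\sum_j\|\mathcal S\phi_j\|^2$, where $(\phi_j)$ is the basis (2.1) with nodes $\theta_j$. Each norm is at most $h$. By (2.2), each is at least $\int_0^h\check c(h-v)e^{-\theta_jv}dv\ge he^{-h\lambda_k}$. ∎

For $k=1$ the proof gives $\nu_*=h^2e^{-2h\lambda_1}$, in agreement with Onzon (2013).

## 3. An upper bound in every dimension

### 3.1 The predictor

Fix $0<\epsilon<1/20$. Two large constants $M\le A$, depending only on $h$ and $\epsilon$, will be chosen in this order. Put
$$\lambda_0=\frac{A\log T}T,\qquad\Lambda=\{\lambda_0,2\lambda_0,\dots\}\cap(0,T],\qquad\mathcal P=\Big\{q\in\mathbb R_+^\Lambda:\sum_\lambda q_\lambda\le1\Big\},$$
$$U_t(q)=\sum_{\lambda\in\Lambda}q_\lambda\int_{t-\epsilon T}^te^{-\lambda(t-v)}dY_v,\qquad J=[\epsilon T,(1-\epsilon)T-h].$$
Let $\hat q$ be the minimizer over $\mathcal P$, of least Euclidean norm, of
$$\int_J\big(Y_{t+h}-Y_t+U_t(q)\big)^2dt.$$
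Let $\hat q^{(v)}$ be the same statistic computed from the shifted path $Y_{v+\cdot}$. The predictor is
$$p_T=Y_T-\frac1{\epsilon T}\int_0^{\epsilon T}U_T(\hat q^{(v)})\,dv.$$
It depends only on $Y_{(T)}$.

In this section $C$ depends at most on $h$, and $C_\epsilon$ at most on $h$ and $\epsilon$. Constants $C_*$ may also depend on $M$ and $A$. None of them depends on $k$ or $Q$.

**Theorem 3.1.** *For a suitable $A$ and all $T\ge T_0(h,\epsilon)$, every $k\ge1$ and every $Q\in\mathcal Q_k$ satisfy*
$$TR_T(p_T,Q)\le(1+C\epsilon)h^2\min\Big\{2k,\frac{\log^2T}{2\pi^2}\Big\}+C_*\log T.$$

### 3.2 Lemmas

For $q\in\mathcal P$ put $g_q=\sum_\lambda q_\lambda/(s+\lambda)$ and $\phi_q=\psi(g_q-g)$.

Let $a=1/2+\epsilon$ and $\lambda_*=\lambda_0/M\ge1/T$. Let $\mathcal H$ and $b$ correspond to those nodes $\alpha_j=\lambda_*e^{y_j}$ that are at most $T^2$, with $y_j$ as in Lemma 2.1. There are $O(\log^2T)$ of them. A *block* is an interval $D=[l,2l)$ with $l=2^i\lambda_0\le T$ and $i\ge0$.

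**Lemma 3.1.** *If $M$ is large enough, there are $e_\lambda\in H^2$ and $n_\lambda>0$, for $\lambda\in\Lambda$, such that*

1. $\psi/(s+\lambda)-e_\lambda\in\psi\mathcal H$;
2. $\|e_\lambda\|\le n_\lambda$ *and* $\|e_\lambda\|_\infty\le n_\lambda/\sqrt{\lambda_0}$;
3. $\sum_\lambda q_\lambda n_\lambda\le\epsilon(\|\phi_q\|+\sqrt{\lambda_0})$ *for all* $q\in\mathcal P$.

*Proof.* Choose a node $\alpha$ with $|\log(\alpha/\lambda)|\le\pi\sqrt2$ and put
$$e_\lambda(s)=-\psi(s)\frac{(\lambda+\alpha)\,b(\lambda)\,b(s)}{(s+\lambda)(s-\alpha)}.$$
In $1/(s+\lambda)-e_\lambda/\psi$ the pole at $-\lambda$ cancels unless $\lambda$ is a node, and there is no pole at $\alpha$. This proves 1.

Lemma 2.1 gives $|b(\lambda)|\le C_\epsilon(\lambda_*/\lambda)^{(1+\epsilon)/2}$. By (2.5), $|\psi(i\omega)|\le|\psi(i\lambda)|\max(1,|\omega|/\lambda)$. Hence
$$|e_\lambda(i\omega)|\le\frac{n_\lambda\sqrt\lambda}{|\omega|+\lambda},\qquad n_\lambda=C_\epsilon\Big(\frac{\lambda_*}\lambda\Big)^{(1+\epsilon)/2}\frac{|\psi(i\lambda)|}{\sqrt\lambda},$$
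which proves 2.

For $\omega$ in the block $D=[l,2l)$ we have $\operatorname{Re}g_q(i\omega)\ge q(D)/(8l)$. Integrate $|\psi g_q|^2$ over $D$ and use (2.5) and (2.7). This gives
$$q(D)\,|\psi(il)|\,l^{-1/2}\le C(\|\phi_q\|+\sqrt l).$$
Summing over blocks,
$$\sum_\lambda q_\lambda n_\lambda\le C_\epsilon\sum_{i\ge0}(M2^i)^{-(1+\epsilon)/2}\big(\|\phi_q\|+\sqrt{2^i\lambda_0}\big)\le C_\epsilon M^{-1/2}\big(\|\phi_q\|+\sqrt{\lambda_0}\big).$$
Taking $M$ large proves 3. ∎

The next lemma shows that the unknown weight $\psi$ hardly increases the leverage function.

**Lemma 3.2.** *The leverage function $K$ of $\psi\mathcal H$ satisfies $\sup K+\int K^2\le C_\epsilon/\lambda_*$ and*
$$\frac1{2\pi}\int K(\omega)\min(h^2,4\omega^{-2})\,d\omega\le(1+C\epsilon)\frac{h^2\log^2T}{2\pi^2}+C_\epsilon\log T.$$

*Proof.* Let $K_0(\omega)=\sum_j2\alpha_j/(\omega^2+\alpha_j^2)$ be the leverage function of $\mathcal H$. The series $\sum_je^{-y_j/2}$ converges, so $\sup K_0+\int K_0^2\le C/\lambda_*$.

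For $\omega_0>0$ put $\varrho(s)=2\epsilon\omega_0s/(s^2+2\epsilon\omega_0s+\omega_0^2)$. Then $\varrho(i\omega_0)=1$. A direct calculation and (2.5) give
$$(1-\epsilon^2)|\varrho(i\omega)|^2\le\min(1,\omega^2/\omega_0^2)\le|\psi(i\omega)/\psi(i\omega_0)|^2.$$
If $\phi\in\mathcal H$, then $\varrho\phi$ lies in the space with two further nodes of real part $\epsilon\omega_0$. Therefore $|\phi(i\omega_0)|^2\le\big(K_0(\omega_0)+4/(\epsilon\omega_0)\big)\|\varrho\phi\|^2$, and
$$K(\omega_0)\le(1-\epsilon^2)^{-1}\big(K_0(\omega_0)+4/(\epsilon\omega_0)\big).$$

Now let $\omega_1$ be a small constant multiple of $\lambda_*$. The frequencies $|\omega|\le\omega_1$ carry at most half of $\|\phi\|^2$. Hence $\|\psi\phi\|^2\ge|\psi(i\omega_1)|^2\|\phi\|^2/2$, and $K\le2K_0$ on $[-\omega_1,\omega_1]$. Altogether,
$$K(\omega)\le(1-\epsilon^2)^{-1}K_0(\omega)+\frac{C_\epsilon}{|\omega|+\lambda_*}.$$
This proves the first assertion.

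In the weighted integral of $K_0$, the node $\alpha_j$ contributes at most $\min(h^2,C/\alpha_j)$. At most $a\log^2T/\pi^2$ nodes lie below $1$, and $\sum_{\alpha_j>1}1/\alpha_j=O(\log T)$. The second assertion follows. ∎

Let $\varepsilon_t=Y_{t+h}-r_t=\int_t^{t+h}\check c(t+h-v)\,dB_v$, and define
$$\xi(\phi)=-\frac1{|J|}\int_Jx_t(\phi)\varepsilon_t\,dt=-\frac1{|J|}\int\Big(\int_0^h\check c(h-u)\,(1_Jx(\phi))_{v-u}\,du\Big)dB_v.$$
By Young's inequality, this stochastic integral has quadratic variation at most $h^2\|\phi\|_J^2/|J|$. In particular,
$$\mathrm E\,\xi(\phi)^2\le h^2\|\phi\|^2/|J|.\tag{3.1}$$
Put
$$Z_1=\sup_{\phi\in\psi\mathcal H}\frac{|\xi(\phi)|}{\|\phi\|},\qquad Z_2=\sup_{q\in\mathcal P}\frac{|\xi(\phi_q)|}{\|\phi_q\|}.$$

**Lemma 3.3.** *For large $T$,*
$$T\,\mathrm EZ_1^2\le(1+C\epsilon)\frac{h^2\log^2T}{2\pi^2}+C_\epsilon\log T,\qquad T\,\mathrm EZ_2^2\le(1+C\epsilon)2kh^2+C\log T.$$

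*Proof.* The function $u\mapsto\check c(h-u)$ is monotone on $[0,h]$ with values in $[0,1]$. Its Fourier transform is thus bounded by $\min(h,2/|\omega|)$. Treating separately the two end intervals of length $h$, we get
$$\mathrm E\,\xi(\phi)^2\le\frac1{2\pi|J|}\int|\phi(i\omega)|^2\min(h^2,4\omega^{-2})\,d\omega+\frac{2h^3\|\phi\|^2}{|J|^2}.$$
Sum over an orthonormal basis of $\psi\mathcal H$ and apply Lemma 3.2. This bounds $Z_1$.

For $Z_2$, let $\mathcal H_\theta$ and $b_\theta$ correspond to the $2n-1$ nodes in (2.4). We have $\psi g\in\mathcal H_\theta$. By partial fractions and (2.3), the component of $\psi/(s+\lambda)$ orthogonal to $\mathcal H_\theta$ is $b_\theta(s)/(s+\lambda)$ times
$$\psi(-\lambda)b_\theta(\lambda)=\lambda\prod_{j<n}\frac{(\lambda-\mu_j)^2}{\lambda+\mu_j}\prod_{j\le n}\frac1{\lambda+\lambda_j}\ \ge0.$$
The formula extends by continuity to the case where $\lambda$ is a node.

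Put $v_\lambda=\sqrt{2\lambda}/(s+\lambda)$. We have shown that every $\phi_q$ has an orthogonal decomposition
$$\phi_q=u+b_\theta\sum_\lambda q'_\lambda v_\lambda,\qquad u\in\mathcal H_\theta,\quad q'_\lambda\ge0.$$
The inner products $\langle v_\lambda,v_{\lambda'}\rangle=2\sqrt{\lambda\lambda'}/(\lambda+\lambda')$ are positive, and exceed $1/2$ within a block. So $\|\phi_q\|^2\ge\|u\|^2+\frac12\sum_Dq'(D)^2$. With $(u_j)$ an orthonormal basis of $\mathcal H_\theta$, the Cauchy–Schwarz inequality gives
$$Z_2^2\le\sum_{j=1}^{2n-1}\xi(u_j)^2+2\sum_D\sup_{\lambda\in D}\xi(b_\theta v_\lambda)^2.$$
For a smooth function $F$ we have $\sup_DF^2\le C\int_D(F^2+\lambda^2F'^2)\,d\lambda/\lambda$. Since $\|\lambda\partial_\lambda v_\lambda\|=1/2$, (3.1) shows that each supremum has expectation at most $C/|J|$. There are $O(\log T)$ blocks, and (3.1) also bounds the first sum. ∎

### 3.3 Proof of Theorem 3.1

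Put $\sigma^2=\log T/T$ and $J'=[(1-\epsilon)T,T]$.

*Reduction to empirical norms.* We have $U_t(q)=x_t(\psi g_q)+\rho_t(q)$, where
$$\rho_t(q)=-\sum_\lambda q_\lambda e^{-\lambda\epsilon T}x_{t-\epsilon T}\big(\psi/(s+\lambda)\big).$$
Since $|\Lambda|\le T^2$ and $\|\psi/(s+\lambda)\|\le\sqrt T$, the variables $\sup_q|x_t(\phi_q)|$ and $\sup_q|\rho_t(q)|$ have $L^4$ norms at most $T^3$ and $T^{3-A\epsilon}$ respectively. We take $A\epsilon\ge100$. Write $\hat\phi=\phi_{\hat q}$. By (1.2), (2.6), Jensen's inequality and stationarity,
$$R_T(p_T,Q)\le\mathrm E\|\hat\phi\|_{J'}^2+T^{-2}.\tag{3.2}$$

*A comparison point.* Define $q^*\in\mathcal P$ by moving each weight $g_j$ to the smallest point of $\Lambda$ that is at least $\mu_j$. Delete the weight if there is no such point. Write $\phi^*=\phi_{q^*}$. By (2.5) and (2.7),
$$|\phi^*(i\omega)|\le\frac{\sqrt2h\lambda_0}{|i\omega+\lambda_0|}+\frac1{|i\omega+T/2|},$$
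so $\|\phi^*\|\le C_*\sigma$.

Put $\delta=\hat\phi-\phi^*$. The first order condition for $\hat q$ in the direction $q^*-\hat q$ gives
$$\|\delta\|_J^2\le\|\delta\|_J\|\phi^*\|_J+\xi(\delta)+\zeta,\tag{3.3}$$
where $\zeta$ collects the terms containing $\rho_t$ and satisfies $\mathrm E|\zeta|\le T^{-2}$.

*A good event.* Let $\Omega$ be the event on which, for $J''\in\{J,J'\}$, all $\phi\in\psi\mathcal H$ and all $\lambda\in\Lambda$,
$$\big|\|\phi\|_{J''}-\|\phi\|\big|\le\epsilon\|\phi\|,\qquad\|e_\lambda\|_{J''}\le2n_\lambda,\qquad|\xi(e_\lambda)|\le Cn_\lambda\sigma.$$
We claim that $\mathrm P(\Omega^c)\le T^{-20}$ for suitable $A$ and $C$.

As a function of the white noise $dB$, the norm $\|\phi\|_{J''}$ is Lipschitz with constant $\|\phi\|_\infty|J''|^{-1/2}$. Consider the supremum of $\big|\|\phi\|_{J''}-1\big|$ over the unit sphere of $\psi\mathcal H$. By Lemmas 2.2 and 3.2, its mean and its Lipschitz constant are both at most $C_\epsilon(M/(A\log T))^{1/2}$. Gaussian concentration handles the first condition once $A$ is large.

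By Lemma 3.1, Gaussian concentration also shows that each inequality in the second condition fails with probability at most $T^{-A\epsilon/2}$. The third condition then follows from the exponential inequality for continuous martingales and a union bound. This proves the claim. By the $L^4$ bound, $\Omega^c$ contributes at most $T^{-2}$ to (3.2).

*Conclusion.* By Lemma 3.1, $\delta=\delta_1+\delta_2$ with $\delta_1\in\psi\mathcal H$ and $\delta_2=\sum_\lambda(\hat q_\lambda-q^*_\lambda)e_\lambda$, and
$$\sum_\lambda(\hat q_\lambda+q^*_\lambda)n_\lambda\le\epsilon\|\delta\|+C_*\sigma.$$
Hence on $\Omega$,
$$\big|\|\delta\|_{J''}-\|\delta\|\big|\le5\epsilon\|\delta\|+C_*\sigma,\qquad J''\in\{J,J'\}.\tag{3.4}$$

Put $V=\sigma+\|\phi^*\|_J+\|\phi^*\|_{J'}+|\xi(\phi^*)|^{1/2}+|\zeta|^{1/2}$. Then $\mathrm EV^2\le C_*\sigma^2$. On $\Omega$, for both $i=1$ and $i=2$,
$$\xi(\delta)\le(Z_i+C_*V)\big((1+\epsilon)\|\delta\|+C_*V\big).$$
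For $i=1$ this follows from $\xi(\delta)=\xi(\delta_1)+\xi(\delta_2)$. For $i=2$ it follows from $\xi(\delta)=\xi(\hat\phi)-\xi(\phi^*)$.

Substitute this bound and (3.4) in (3.3), and solve the quadratic inequality. We obtain $\|\delta\|_J\le(1+C\epsilon)Z_i+C_*V$. Applying (3.4) again,
$$\|\hat\phi\|_{J'}\le(1+C\epsilon)Z_i+C_*V\quad\text{on }\Omega.$$
Square, take expectations, and use (3.2) and Lemma 3.3. ∎

## 4. Lower bounds for all predictors

### 4.1 Reduction to a Gaussian shift of growing dimension

Fix $\beta>0$ and $0<\eta<1/10$, and put $h_\beta=(1-e^{-\beta h})/\beta$. In this section $\ell$ denotes a power of $\log T$, which may change from line to line. A deterministic quantity is *small* if it is $O(T^{-c})$ for some $c>0$, uniformly over the parameter values considered.

Call
$$\gamma(s)=\sum_{j=1}^m\frac{\gamma_j}{s+\mu_j}$$
*admissible* if $0\le m\le\log^2T$, the $\gamma_j$ are positive, the $\mu_j$ are distinct points of $[T^{-1+\eta}/2,\,2T^{-\eta}]$, and $\gamma(0)$ is small. Then $\|\gamma\|_\infty$ and $\|\gamma\|$ are at most $\gamma(0)$.

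Order the $\mu_j$ increasingly. The function $\lambda\mapsto1-\gamma(-\lambda)$ has one zero in $(0,\mu_1)$ and one between any two consecutive $\mu_j$. For large $T$ we have $\beta>\mu_m$. So $1/c=(s+\beta)(1-\gamma)$ defines a model of the form (2.4), with $Q\in\mathcal Q_{m+1}$.

Put $dZ_t=dY_t+\beta Y_t\,dt$. In this model,
$$dZ_t=\Big(\int_{-\infty}^t\check\gamma(t-v)\,dZ_v\Big)dt+dB_t,\qquad\int_{-\infty}^t\check\phi(t-v)\,dZ_v=x_t\Big(\frac\phi{1-\gamma}\Big).\tag{4.1}$$
By Lemma 2.3,
$$r_T=e^{-\beta h}Y_T+\int_{-\infty}^T(\mathcal S\gamma)^\vee(T-v)\,dZ_v,\tag{4.2}$$
where $(\mathcal S\gamma)^\vee$ is the kernel of $\mathcal S\gamma$.

**Assumption 4.1.**

1. The space $\mathcal H$ has $d\le\log^2T$ nodes, all in $[T^{-1+\eta},T^{-\eta}]$.
2. The random element $u$ of $\mathcal H$ satisfies $\|u\|\le\ell$.
3. The functions $\gamma_\circ$ and $\gamma_u$ are admissible, $\gamma_u$ is measurable in $u$ and has at most $k-1$ poles, and $\|\sqrt T(\gamma_u-\gamma_\circ)-u\|$ is small.

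Let $\operatorname{mmse}(u)=\mathrm E\|u-\mathrm E(u\mid u+N)\|^2$, where $N$ is an independent standard Gaussian element of $\mathcal H$.

**Proposition 4.1.** *Under Assumption 4.1, $T\mathcal R_T(k)\ge h_\beta^2\operatorname{mmse}(u)-o(1)$.*

*Proof.* Let $\mathrm P_u$ and $\mathrm P_\circ$ be the laws associated with $\gamma_u$ and $\gamma_\circ$. Let $r^u$ and $r^\circ$ be the corresponding path functionals (4.2). Fix a predictor $p$, and let $M$ be a sufficiently large power of $\log T$.

*Step 1: a common past.* The kernel in (4.2) is at most $h\exp(-tT^{-1+\eta}/2)$, and the increments of $Z$ on $[0,T]$ are observed. So the last term of (1.2) is $o(1/T)$. It suffices to bound from below the prior average of $\mathrm E_uF_u$, where
$$F_u=\min\{T(p-r^u)^2,M^2\}.$$

Let $\widetilde{\mathrm P}_u$ be the law that agrees with $\mathrm P_\circ$ up to time $0$ and then follows the dynamics (4.1) with $\gamma_u$. Under $\mathrm P_u$ and $\widetilde{\mathrm P}_u$, the variable $F_u$ is the same function of the driving noise on $[0,T]$ and of the independent initial vector
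$$\Big(\int_{-\infty}^0e^{\mu v}dZ_v\Big)_{\mu\in\{\beta,\mu_1,\dots,\mu_m\}}.$$
Here the $-\mu_j$ are the poles of $\gamma_u$, and the first entry is $Y_0$.

By (4.1), the two covariance matrices of this Gaussian vector agree in the Löwner order up to a factor $1\pm O(T^{-c})$. Its dimension is at most $\ell$, so its two laws are at small total variation distance. We may therefore replace $\mathrm P_u$ by $\widetilde{\mathrm P}_u$.

From now on $B$ and $x_t$ refer to $\mathrm P_\circ$. Put $\delta_u=(\gamma_u-\gamma_\circ)/(1-\gamma_\circ)$, so that $\|\sqrt T\delta_u-u\|$ is small. Girsanov's theorem gives $\widetilde{\mathrm P}_u=L_u\mathrm P_\circ$, with
$$\log L_u=\int_0^Tx_t(\delta_u)\,dB_t-\frac12\int_0^Tx_t(\delta_u)^2dt.$$

*Step 2: the likelihood.* Call a random variable *negligible* if, for some $c>0$, it is at most $T^{-c}$ in absolute value outside an event of $\mathrm P_\circ$-probability $O(\exp(-T^c))$. A Gaussian polynomial $F$ of degree at most two satisfies $\mathrm P(|F|>t\|F\|_2)\le Ce^{-ct}$ (Janson, 1997, Chapter 6). It is thus negligible if its $L^2$ norm is small.

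Identify $\mathcal H$ with $\mathbb R^d$ through the basis (2.1). As in Onzon (2013), we separate the end of the path from the rest. Put
$$S=T-T^{1-\eta/4},\qquad\mathbf x_t=(x_t(\phi_j))_j,\qquad\Gamma_t=\frac1T\int_0^t\mathbf x_v\mathbf x_v'\,dv.$$
By Lemma 2.2, $\mathrm E\|\Gamma_t-(t/T)\mathrm{Id}\|_F^2\le\ell T^{-\eta}$ for $t\le T$. Taking $L^2$ norms term by term shows that
$$\log L_u-\Big(T^{-1/2}u'\int_0^S\mathbf x_t\,dB_t-\frac{\|u\|^2}2\Big)$$
is negligible.

Let $\tau$ be the minimum of $S$ and the first time at which $\Gamma_t$ has an eigenvalue equal to $1$. Since $1-S/T=T^{-\eta/4}$, we have $\tau=S$ outside an event of probability $O(\exp(-T^c))$. Enlarge the probability space by an independent standard Gaussian vector $N'$, and set
$$\Delta=T^{-1/2}\int_0^\tau\mathbf x_t\,dB_t+(\mathrm{Id}-\Gamma_\tau)^{1/2}N'.$$
Optional stopping of the complex exponential martingale shows that $\Delta$ is exactly standard Gaussian. The last term is negligible. Hence, with $L'_u=\exp(u'\Delta-\|u\|^2/2)$, the variable $\log(L_u/L'_u)$ is negligible.

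*Step 3: the target.* Let $\mathcal S_u$ and $\mathcal S_\circ$ be the operators $\mathcal S$ of the two models. Then
$$\mathcal S_u\gamma_u-\mathcal S_\circ\gamma_\circ=\mathcal S_u(\gamma_u-\gamma_\circ)+(\mathcal S_u-\mathcal S_\circ)\gamma_\circ.$$
The operator norm of $\mathcal S_u-\mathcal S_\circ$ is at most $\sqrt h\|c_u-c_\circ\|\le C\|\gamma_u-\gamma_\circ\|\le\ell/\sqrt T$, and $\|\gamma_\circ\|$ is small. Also $\|c_u-(s+\beta)^{-1}\|$ is small. By (2.2), so is $\|\check u(\cdot+v)-\check u\|$ for $0\le v\le h$.

It follows that $\sqrt T(\mathcal S_u\gamma_u-\mathcal S_\circ\gamma_\circ)-h_\beta u$ has small norm. By (4.1) and (4.2), $\sqrt T(r^u-r^\circ)-h_\beta u'\mathbf x_T$ is negligible.

Logarithmic differentiation of (2.1) gives $\|t\check\phi_j\|_{L^2}\le2dT^{1-\eta}$. So $\int_{T-S}^\infty\check\phi_j^2$ is small, and we may replace $\mathbf x_T$ by
$$V=\Big(\int_S^T\check\phi_j(T-v)\,dB_v\Big)_j.$$
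This vector is Gaussian and independent of $\Delta$. Its covariance matrix differs from $\mathrm{Id}$ by a small amount.

*Step 4: the Bayes risk.* We have $\mathrm E_\circ(L'_u)^2=e^{\|u\|^2}\le e^\ell$. The exceptional events above therefore have small probability under $L'_u\mathrm P_\circ$ as well. With $\rho=\sqrt T(p-r^\circ)$,
$$\mathrm E_\circ L_uF_u\ge\mathrm E_\circ L'_u\min\{(\rho-h_\beta u'V)^2,M^2\}-o(1).$$
Let $\bar\rho$ be $\rho$ clipped to $[-M/2,M/2]$. When $|h_\beta u'V|\le M/2$, the minimum is at least $(\bar\rho-h_\beta u'V)^2$. The complementary event contributes $o(1)$ by the Gaussian tail bound.

Under $L'_u\mathrm P_\circ$, the statistic $\Delta$ is sufficient and has law $\mathcal N(u,\mathrm{Id})$. The vector $V$ keeps its law and is independent of $\Delta$. Averaging over the prior,
$$\mathrm E(\bar\rho-h_\beta u'V)^2\ge h_\beta^2\,\mathrm E\big[V'\operatorname{Cov}(u\mid\Delta)V\big]=h_\beta^2\operatorname{mmse}(u)-o(1).\qquad∎$$

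### 4.2 Two priors

The first prior draws two degrees of freedom from each hidden coordinate. The difficulty is that the poles must move by statistically significant amounts while remaining real, with positive residues.

Let $a=1/4-\eta$ and let $y_j$ be as in Lemma 2.1. Call $\mu=e^{y_j}/T$ *available* if it lies in $[T^{-1+\eta},T^{-\eta}]$. The number of available points is
$$\big(a(1-2\eta)+o(1)\big)\frac{\log^2T}{\pi^2}.\tag{4.3}$$

**Lemma 4.1.** *Let $\mu_1,\dots,\mu_m$ be distinct available points, and let $\mathcal H_1$ be the space in which each is a double node. There are $\gamma_\circ$, a prior on $u\in\mathcal H_1$, and functions $\gamma_u$ that satisfy Assumption 4.1 with $k=m+1$, such that $\operatorname{mmse}(u)\ge2m(1-o(1))$. The poles of $\gamma_u$ are $-\mu_j(1+o(1))$.*

*Proof.* Let the $2m$ coordinates of $u$ be independent, with density proportional to $\cos^2(\pi x/(2\log T))$ on $[-\log T,\log T]$. The van Trees inequality (Gill and Levit, 1995) gives $\operatorname{mmse}(u)\ge2m/(1+\pi^2/\log^2T)$. Put
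$$\gamma_\circ(s)=T^{-\eta^2}\sum_j\frac{\mu_j}{s+\mu_j},\qquad v=\frac u{\sqrt T}.$$

Let $b$ be the product of Section 2.1 with simple nodes $\mu_j$. In the left half-plane each of its factors has modulus at least one. So (2.1) gives
$$|v(s)|\le\sqrt{2m}\,\|v\|\,\frac{|b(s)|^2}{\sqrt{2|\operatorname{Re}s|}},\qquad\operatorname{Re}s<0.$$

Consider the circles $\mathcal C_j=\{|s+\mu_j|=\mu_j/\log^3T\}$. The relative spacing of the nodes is at least a constant times $1/\log T$, so the discs they bound are disjoint. On $\mathcal C_j$, each factor of $b$ other than the $j$th is within a ratio $1+O(\log^{-2}T)$ of its value at $-\mu_j$. Lemma 2.1 therefore gives $|b|\le\ell(T\mu_j)^a$ there. Consequently
$$\max_{\mathcal C_j}|v|\le\ell\,(T\mu_j)^{2a-1/2}\le\ell\,T^{-2\eta^2}.\tag{4.4}$$

Let $v_j$ be the coefficient of $(s+\mu_j)^{-2}$ in $v$. Define
$$w(s)=-T^{\eta^2}\sum_j\frac{v_j}{\mu_j(s+\mu_j)},\qquad\gamma_u=\gamma_\circ+\frac v{1+w}.$$
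By Cauchy's estimate and (4.4), $|v_j|\le\ell\mu_j^2T^{-2\eta^2}$. Thus $w$ is small on the imaginary axis and on every $\mathcal C_j$. In particular $\|\sqrt T(\gamma_u-\gamma_\circ)-u\|$ is small.

The choice of $w$ cancels the double poles of $\gamma_\circ(1+w)+v$. Hence $\gamma_u$ is strictly proper, with denominator $(1+w)\prod_j(s+\mu_j)$ of degree $m$. By Rouché's theorem this denominator has exactly one zero inside each $\mathcal C_j$. The zero is real by symmetry. By (4.4), the residue of $\gamma_u$ there is
$$T^{-\eta^2}\mu_j+\frac1{2\pi i}\oint_{\mathcal C_j}\frac v{1+w}\,ds=T^{-\eta^2}\mu_j(1+o(1))>0.$$
So $\gamma_u$ is admissible and has $m$ poles. ∎

The second prior hides the time scale of each hidden coordinate. Recall that $v_\lambda=\sqrt{2\lambda}/(s+\lambda)$.

**Lemma 4.2.** *For $0<\epsilon<1/4$ there are $c_\epsilon>0$ and $n_\epsilon$ with the following property. Suppose that $n\ge n_\epsilon$, $m_2n\le c_\epsilon\log T$, $m_1+m_2\le k-1$, and that at least $m_1\ge0$ available points lie below $T^{-2/3}$. Then*
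$$T\mathcal R_T(k)\ge h_\beta^2\big(2m_1(1-o(1))+2(1-4\epsilon)m_2\log n\big)-o(1).$$

*Proof.* Apply Lemma 4.1 to $m_1$ available points below $T^{-2/3}$. This gives $\mathcal H_1$, $\gamma_\circ$, $u_1$ and $\gamma_{u_1}$; all of them are zero if $m_1=0$.

Choose $m_2n$ points $\lambda$ in $[T^{-1/2},T^{-1/4}]$, in geometric progression with a large ratio depending only on $\epsilon$. This is possible if $c_\epsilon$ is small enough. By diagonal dominance, the Gram matrix of the $v_\lambda$ has its spectrum in $[1-\epsilon/2,1+\epsilon/2]$.

Let $v'_\lambda$ be the component of $v_\lambda$ orthogonal to $\mathcal H_1$. By (2.3), $\|v_\lambda-v'_\lambda\|^2\le\ell T^{-1/6}$. So for large $T$ the Gram matrix $\Gamma$ of the $v'_\lambda$ has its spectrum in $[1-\epsilon,1+\epsilon]$.

Split the points into $m_2$ groups of size $n$. In each group select one point uniformly, independently of everything else. Let $\vartheta_\lambda$ equal $\tau=\sqrt{2(1-2\epsilon)\log n}$ at the selected points and $0$ elsewhere. Put
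$$u_2=\sum_\lambda\vartheta_\lambda v'_\lambda,\qquad u=u_1+u_2,\qquad\gamma_u=\gamma_{u_1}+T^{-1/2}\sum_\lambda\vartheta_\lambda v_\lambda.$$
Assumption 4.1 holds, with $\mathcal H$ the space having all the nodes used. Since $u_1$ and $u_2$ are independent and lie in orthogonal subspaces, $\operatorname{mmse}(u)=\operatorname{mmse}(u_1)+\operatorname{mmse}(u_2)$.

Observing $u_2$ in standard noise amounts to observing $\mathcal N(\vartheta,\Gamma^{-1})$. This is less informative than observing $\mathcal N(\vartheta,(1+\epsilon)^{-1}\mathrm{Id})$, where the groups are independent. In the latter experiment the spike has standardized height $\tau'=\tau\sqrt{1+\epsilon}\le\sqrt{2(1-\epsilon)\log n}$. The posterior weight of the true point in a group is at most
$$\exp\Big\{\tau'\big(\tau'+N_1-\max_{2\le j\le n}N_j\big)\Big\},$$
with independent standard Gaussian $N_j$. This tends to $0$ in probability as $n\to\infty$.

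For $n\ge n_\epsilon$, each group therefore has Bayes risk at least $(1-\epsilon)\tau^2$. Hence $\operatorname{mmse}(u_2)\ge(1-\epsilon)^2m_2\tau^2\ge2(1-4\epsilon)m_2\log n$. Apply Proposition 4.1. ∎

### 4.3 The lower bounds

**Theorem 4.1.** *Let $k=k_T\ge2$.*

1. *We have* $T\mathcal R_T(k)\ge(1-o(1))\,h^2\min\{2(k-1),\ \log^2T/(2\pi^2)\}$.
2. *If $k=o(\log T)$, then* $T\mathcal R_T(k)\ge(2-o(1))\,h^2(k-1)\log(\log T/k)$.
3. *If $k=O(\log T)$, then* $\liminf T\mathcal R_T(k)/((2k-1)h^2)>1$.

*Proof.* For 1, use Lemma 4.1 and Proposition 4.1, with $m$ the minimum of $k-1$ and the number (4.3) of available points. Then let $\eta$ and $\beta$ tend to $0$.

For 2, use Lemma 4.2 with $m_1=0$, $m_2=k-1$ and $n=\lfloor c_\epsilon\log T/(k-1)\rfloor$. Then let $\epsilon$ and $\beta$ tend to $0$.

For 3, we may pass to a subsequence on which $k/\log T$ converges. If the limit is $0$, apply 2. Otherwise take $\epsilon=1/8$, a fixed $n\ge\max(n_\epsilon,e^3)$, and
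$$m_2=\big\lfloor\min(k/2,\ c_\epsilon\log T/n)\big\rfloor,\qquad m_1=k-1-m_2.$$
The number of available points below $T^{-2/3}$ is of order $\log^2T$, which exceeds $m_1$. Lemma 4.2 gives $T\mathcal R_T(k)\ge(1-o(1))h_\beta^2(2k+m_2)$. The ratio $m_2/k$ is bounded below by a positive constant that does not depend on $\beta$. Let $\beta$ tend to $0$. ∎

## 5. Range of validity of the efficiency bound

### 5.1 Minimax risk and efficiency

**Theorem 5.1.** *Let $h>0$ be fixed and $k=k_T\ge2$.*

1. *If $k/\log T\to\infty$, then*
$$\mathcal R_T(k)\sim\frac{h^2}T\min\Big\{2k,\frac{\log^2T}{2\pi^2}\Big\}.$$
2. *The equivalence $T\mathcal R_T(k)\sim\sup_\theta\nu_*(\theta)$ holds if and only if*
$$\frac k{\log T}\to\infty\quad\text{and}\quad\limsup\frac k{\log^2T}\le\frac1{4\pi^2}.$$

*Proof.* Part 1 follows from Theorem 3.1, in which $\epsilon$ is arbitrary, and from Theorem 4.1(1).

By Proposition 2.1, $\sup_\theta\nu_*(\theta)=(2k-1)h^2$. If $k/\log T$ is bounded along a subsequence, Theorem 4.1(3) rules out the equivalence in part 2. Otherwise part 1 applies, and the equivalence holds exactly when $\limsup k/\log^2T\le1/(4\pi^2)$. ∎

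**Remark 5.1.** In terms of the length of the path, $\sup_\theta\nu_*(\theta)/T$ is a first order lower bound for the minimax risk in a large dimension $k$ only when
$$T\ge\exp\{(2\pi-o(1))\sqrt k\}.$$
If $k/\log^2T\to\infty$, Theorem 3.1 and Proposition 2.1 give more. The single predictor $p_T$ has risk $o(\nu_*(\theta)/T)$, uniformly over all $\theta$ whose largest eigenvalue is below a fixed constant. This does not conflict with Onzon (2013), where $k$ is fixed.

**Remark 5.2.** The lower bounds use only matrices of operator norm $\beta$, and $\beta$ is taken arbitrarily close to $0$. Theorem 5.1 is therefore unchanged if a fixed upper bound is imposed on the eigenvalues of $Q$. The proofs do use eigenvalues that tend to $0$ with $T$. They do not cover classes with a fixed positive lower bound on the spectrum.

### 5.2 Bivariate Ornstein–Uhlenbeck process

Take $k=2$, with an arbitrary symmetric positive definite drift matrix and the first coordinate observed. Proposition 2.1 gives $\nu_*(\theta)\le3h^2$ at every identifiable parameter. Nevertheless, by Theorem 4.1(2),
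$$\mathcal R_T(2)\ge(2-o(1))\,\frac{h^2\log\log T}T.$$
The prior behind this bound is that of Lemma 4.2. The hidden coordinate is slow and weakly coupled, and its time scale is one of order $\log T$ nearly orthogonal alternatives that the data cannot tell apart.

Thus, once one coordinate is hidden, no predictor stays within a constant factor of the efficiency bound uniformly over the bivariate model. For $2\le k=o(\log T)$, the upper bound we have proved is only $O(\log T/T)$. Whether the lower bound of Theorem 4.1(2) is sharp remains open.
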